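\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}
\renewcommand{\arraystretch}{1.4}

\title{A Short Proof of the Probabilistic Error Bound\\
for Sequential Floating Point Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Rhyne's probabilistic bound on the
forward error in the sequential summation of $n$ real numbers. The roundoff
errors are bounded random variables with mean zero, and need only be mean
independent.

The proof iterates one inequality, which describes what a single rounding does
to a moment generating function. It needs no martingale theory, no worst-case
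estimate of the computed partial sums, and no concentration inequality beyond
Markov's. It also yields a bound in terms of the exact partial sums that never
exceeds Rhyne's, and can be smaller by a factor proportional to $n$.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65G50, 60E15

\section{Introduction}

\paragraph{Background}
When $n$ numbers are added one after another in floating point arithmetic, each
addition commits a roundoff error. Rhyne \cite{Rhyne} models these errors as
random variables. His main result \cite[Theorem 5.7]{Rhyne} bounds the relative
error of the computed sum, to all orders in the unit roundoff and with any
prescribed failure probability. We prove this theorem with the same constants.
We first compare two explicit sums, then analyze a single rounding, and obtain
the theorem by induction.

\paragraph{Other Work}
The simplest earlier proof that we know is Rhyne's, which follows the analysis
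of inner products by Ipsen \& Zhou \cite{IZ}. It derives a recursion for the
errors, bounds every computed partial sum in the worst case, deduces bounds on
the error increments, and checks the martingale property
\cite[Lemmas 5.3--5.6]{Rhyne}. It then quotes the Azuma--Hoeffding inequality
\cite{Azuma,Hoeffding}. De Oliveira Castro et al.\ \cite{OEPS} use the same plan
for more general computations.

Bounds in terms of exact partial sums appear to first order in Higham \& Mary
\cite{HM}, and to all orders in Hallman \cite{Hallman} and Hallman \& Ipsen
\cite{HI21,HI22}. The work closest to ours is the reverse-order martingale of
\cite[Section 3]{Hallman}. For \emph{independent} roundoffs it gives our sharper
bound, if its increments are estimated as in the proof of
\cite[Theorem 3.2]{HI21}. Both papers note that this construction fails under
mean independence, where they instead apply the Azuma--Hoeffding inequality
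about $n$ times. Second moments are analyzed by El Arar et al.\ \cite{ESOP} and
Sao et al.\ \cite{Sao}, and our recursion \eqref{eq:v} has the same shape as
that of \cite[Corollary 2.3]{Sao}. Second moments alone, however, do not give a
logarithmic dependence on the failure probability.

\paragraph{Contributions}
The martingale proof uses convexity, inside the Azuma--Hoeffding inequality, on
the range of each \emph{absolute} roundoff error. Finding that range takes a
separate worst-case analysis of the algorithm. We use convexity on the range of
the \emph{relative} error, which the model supplies. At the two ends of this
range, rounding is multiplication by a constant, which only rescales the
argument of the moment generating function. So the induction closes without the
worst-case analysis. In place of Rhyne's four lemmas and the quoted inequality,
we need one lemma about a single rounding and the reversal of a geometric sum.

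The convexity estimate and the exponential form of Markov's inequality are the
classical ones used by Hoeffding \cite{Hoeffding}. Iterating a bound on the
moment generating function through a random affine recursion is a technique
that Goldie \& Gr\"ubel \cite{GG} used for perpetuities; see also \cite{HW}. Our
contribution is to apply these ideas to mean independent roundoffs, and to show
that the result implies Rhyne's theorem.

\section{Floating Point Arithmetic}\label{sec:model}

Let $u>0$ be the unit roundoff. In the standard model \cite[(2.4)]{Higham}, an
addition returns
\[
  \fl(a+b)=(a+b)(1+d),\qquad |d|\le u.
\]
Table~\ref{tab:sums} applies this model to fixed real numbers $x_1,\dots,x_n$,
where $n\ge2$.

\begin{table}[ht]
\centering
\caption{Partial sums without and with roundoff}\label{tab:sums}
\begin{tabular}{|l|l|r|}
\hline
\textbf{Exact} & \textbf{Computed} & \textbf{Indices}\\
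\hline
$z_1=x_1$ & $\hat z_1=x_1$ & \\
$z_k=z_{k-1}+x_k$ & $\hat z_k=(\hat z_{k-1}+x_k)(1+\delta_k)$ & $2\le k\le n$\\
\hline
\end{tabular}
\end{table}

\paragraph{Assumptions}
The roundoffs are random variables with
\begin{equation}\label{eq:model}
  |\delta_k|\le u,\qquad
  \E[\delta_k\mid\delta_2,\dots,\delta_{k-1}]=0,\qquad 2\le k\le n.
\end{equation}
For $k=2$ the second condition reads $\E[\delta_2]=0$. This is mean
independence, and it includes the case of independent roundoffs with mean zero.
Thus it covers both forms of the hypothesis that appear in \cite{Rhyne}. Each
$\hat z_k$ is a polynomial in bounded random variables, so all expectations
below are finite.

\section{Deterministic Bound}\label{sec:det}

We write $q=1+u$ and compare the two quantities in Table~\ref{tab:vars}. Rhyne's
theorem is stated in terms of the $m_k$, while our induction produces the $v_k$.

\begin{table}[ht]
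\centering
\caption{Quantities that appear in the bounds}\label{tab:vars}
\begin{tabular}{|l|r|}
\hline
\textbf{Definition} & \textbf{Indices}\\
\hline
$m_k=|x_1|\,q^{k-1}+\sum_{j=2}^{k+1}|x_j|\,q^{k-j+1}$ & $1\le k\le n-1$\\
\hline
$v_k=u^2\sum_{j=2}^{k}q^{2(k-j)}z_j^2$ & $1\le k\le n$\\
\hline
\end{tabular}
\end{table}

The definition of $v_k$ is equivalent to
\begin{equation}\label{eq:v}
  v_1=0,\qquad v_k=q^2v_{k-1}+u^2z_k^2,\qquad 2\le k\le n.
\end{equation}

\begin{lemma}\label{lem:compare}
The quantities in Table~\ref{tab:vars} satisfy
$v_n\le u^2\sum_{k=1}^{n-1}m_k^2$.
\end{lemma}

\begin{proof}
Set $a_2=|x_1|+|x_2|$ and $a_j=|x_j|$ for $j\ge3$. For $2\le k\le n$ we have
$|z_k|\le\sum_{j=2}^k a_j$ and $m_{k-1}=\sum_{j=2}^k a_jq^{k-j}$. Expanding the
squares, with $\ell=\max(i,j)$, gives
\[
  \frac{v_n}{u^2}
  \le\sum_{i,j=2}^n a_ia_j\sum_{k=\ell}^n q^{2(n-k)}
  \le\sum_{i,j=2}^n a_ia_j\sum_{k=\ell}^n q^{2k-i-j}
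  =\sum_{k=2}^n m_{k-1}^2 .
\]
The middle step holds because the first inner sum, read backwards, is
$\sum_{k=\ell}^n q^{2k-2\ell}$, and $2\ell\ge i+j$.
\end{proof}

\section{Background Information}\label{sec:background}

We use two elementary inequalities. Since $(2j)!\ge 2^j j!$, comparing power
series gives
\begin{equation}\label{eq:cosh}
  \cosh y\le e^{y^2/2},\qquad y\in\R.
\end{equation}
Markov's inequality, applied to $e^{tX}$ for a random variable $X$, gives
\begin{equation}\label{eq:markov}
  \Pr[X>r]\le e^{-tr}\,\E\bigl[e^{tX}\bigr],\qquad t>0,\ r\in\R.
\end{equation}

\section{Probabilistic Bounds}\label{sec:prob}

We begin with the effect of one rounding. In the lemma, $Y$ is the number to be
rounded, $z$ is the value it approximates, and $v$ measures the error already
present in $Y$.

\begin{lemma}\label{lem:round}
Let $z\in\R$ and $v\ge0$, and let $Y$ be a bounded random variable with
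\[
  \E\bigl[e^{tY}\bigr]\le e^{tz+t^2v/2}\qquad\text{for all }t\in\R.
\]
If the random variable $d$ satisfies $|d|\le u$ and $\E[d\mid Y]=0$, then
\[
  \E\bigl[e^{t(1+d)Y}\bigr]\le e^{tz+t^2(q^2v+u^2z^2)/2}
  \qquad\text{for all }t\in\R.
\]
\end{lemma}

\begin{proof}
By convexity in $d$ on the interval $[-u,u]$,
\[
  e^{t(1+d)Y}\le\frac{u+d}{2u}\,e^{t(1+u)Y}+\frac{u-d}{2u}\,e^{t(1-u)Y}.
\]
On the right, the terms containing $d$ have expectation zero, because
$\E[d\mid Y]=0$. The hypothesis at the points $t(1\pm u)$, together with
$(1\pm u)^2\le q^2$, therefore gives
\[
  \E\bigl[e^{t(1+d)Y}\bigr]
  \le\tfrac12\E\bigl[e^{t(1+u)Y}\bigr]+\tfrac12\E\bigl[e^{t(1-u)Y}\bigr]
  \le e^{tz+t^2q^2v/2}\cosh(tuz).
\]
Now apply \eqref{eq:cosh}.
\end{proof}

Using the lemma once for each addition proves the main result. The inequality
between the outer terms of \eqref{eq:main} is \cite[Theorem 5.7]{Rhyne}.

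\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}, and let $z_n\ne0$ and $0<\delta<1$. With probability at
least $1-\delta$,
\begin{equation}\label{eq:main}
  \frac{|\hat z_n-z_n|}{|z_n|}
  \le\frac{\sqrt{2\ln\frac2\delta}\,\sqrt{v_n}}{|z_n|}
  \le\frac{u\sqrt{2\ln\frac2\delta}\,\sqrt{\sum_{k=1}^{n-1}m_k^2}}{|z_n|}.
\end{equation}
\end{theorem}

\begin{proof}
We show by induction on $k$ that
\begin{equation}\label{eq:mgf}
  \E\bigl[e^{t\hat z_k}\bigr]\le e^{tz_k+t^2v_k/2}\qquad\text{for all }t\in\R.
\end{equation}
For $k=1$ this is an equality. If it holds for $k-1$, then $Y=\hat z_{k-1}+x_k$
satisfies the hypothesis of Lemma~\ref{lem:round} with $z=z_k$ and $v=v_{k-1}$.
Also $\E[\delta_k\mid Y]=0$, since $Y$ is a function of
$\delta_2,\dots,\delta_{k-1}$. The lemma and \eqref{eq:v} give \eqref{eq:mgf}
for $k$.

Next, $v_n\ge u^2z_n^2>0$, so we may set $r=\sqrt{2v_n\ln(2/\delta)}$ and
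$t=r/v_n$. For either sign, \eqref{eq:markov} and \eqref{eq:mgf} give
\[
  \Pr[\pm(\hat z_n-z_n)>r]\le e^{-tr+t^2v_n/2}=e^{-r^2/(2v_n)}=\delta/2 .
\]
This proves the first inequality in \eqref{eq:main}. The second follows from
Lemma~\ref{lem:compare}.
\end{proof}

\paragraph{Important note}
Let $c_k=u\sum_{j=1}^k|x_j|$. Since $u|z_k|\le c_k$, Theorem~\ref{thm:main} also
shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:c}
  |\hat z_n-z_n|\le\sqrt{2\ln\tfrac2\delta}\;
  \Bigl(\sum_{k=2}^n q^{2(n-k)}c_k^2\Bigr)^{1/2}.
\end{equation}
Rhyne's other probabilistic bound \cite[Theorem 5.2]{Rhyne} is \eqref{eq:c}
without the weights $q^{2(n-k)}$. Its proof identifies the error with the first
order term $\sum_k\delta_kz_k$, and Section~\ref{sec:weights} shows that the
unweighted statement can fail in the model. Thus \eqref{eq:c} is a corrected
form of that bound.

\section{Examples}

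The proof is now complete. The following three calculations put it in context.

\subsection{Data with Cancellation}
Let $n\ge3$ be odd with $nu\le1$, and let $x_k=(-1)^{k-1}$. The exact partial
sums alternate between $1$ and $0$, and $q^n\le e$, so $v_n\le e^2u^2n/2$. On
the other hand $m_k\ge k+1$, so $\sum_k m_k^2\ge n^3/3$. Hence the first bound
in \eqref{eq:main} is smaller than the second by a factor of at least $n/4$.

\subsection{The Need for Weights}\label{sec:weights}
Let $N=n-1\ge8$ and $u=1/N$; half precision corresponds to $N=2^{11}$. Take
$x=(1,0,\dots,0)$, and let the $\delta_k$ be independent and equal to $\pm u$
with probability $1/2$ each, as \eqref{eq:model} permits. With probability
$2^{-N}$ all signs are positive, and the error is $(1+1/N)^N-1>1.5$. For
$\delta=2^{-N-1}$, the right side of \eqref{eq:c} without its weights is
$\sqrt{2(1+2/N)\ln2}<1.4$. So the unweighted bound fails with probability at
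least $2\delta$.

\subsection{The Limit of High Precision}\label{sec:limit}
Let $\xi_2,\dots,\xi_n$ be independent with $\E[\xi_k]=0$ and $|\xi_k|\le1$, and
let $0<b_2\le\dots\le b_n$. Choose nonnegative $x_k$ with $z_k=b_k$ for $k\ge2$,
and set $\delta_k=u\xi_k$. As $u\to0$, we have $m_{k-1}\to b_k$ and
\[
  \frac{\hat z_n-z_n}{u}=\sum_{k=2}^n\xi_k(\hat z_{k-1}+x_k)
  \longrightarrow\sum_{k=2}^n b_k\xi_k .
\]
By Fatou's lemma, Rhyne's theorem implies
\[
  \Pr\Bigl[\,\Bigl|\sum_{k=2}^n b_k\xi_k\Bigr|
  >\sqrt{2\ln\tfrac2\delta}\,\Bigl(\sum_{k=2}^n b_k^2\Bigr)^{1/2}\Bigr]\le\delta .
\]
This is Hoeffding's inequality for symmetric ranges, with its usual constant.

\section{Conclusion and Future Work}

By Section~\ref{sec:limit}, every self-contained proof of Rhyne's theorem also
proves Hoeffding's inequality. The textbook proof of that inequality consists of
a convexity estimate, the bound \eqref{eq:cosh}, an induction, and Markov's
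inequality. Section~\ref{sec:prob} carries out these same four steps directly on
the computed sums, and the only further step is Lemma~\ref{lem:compare}. Since
Lemma~\ref{lem:round} concerns an arbitrary rounded quantity, it may also
shorten the analysis of other recursive algorithms.

\paragraph{Issues}
Like the $m_k$, the weights in $v_n$ grow exponentially with $nu$. When
$nu\gg1$, the bounds of \cite{Hallman,HI22} can be much smaller than
\eqref{eq:main}, and we do not reprove them. Also, all our statements concern
the model \eqref{eq:model}. Stochastic rounding satisfies it with $2u$ in place
of $u$ \cite{CHM}, but rounding to nearest need not.

\begin{thebibliography}{99}

\bibitem{Azuma}
\textsc{K.~Azuma}, \emph{Weighted sums of certain dependent random variables},
T\^ohoku Math. J., 19 (1967), pp.~357--367.

\bibitem{CHM}
\textsc{M.~P. Connolly, N.~J. Higham, and T.~Mary}, \emph{Stochastic rounding
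and its probabilistic backward error analysis}, SIAM J. Sci. Comput., 43 (2021),
pp.~A566--A585.

\bibitem{OEPS}
\textsc{P.~de Oliveira Castro, E.-M. El Arar, E.~Petit, and D.~Sohier},
\emph{Error analysis of sum-product algorithms under stochastic rounding},
arXiv:2411.13601, 2024.

\bibitem{ESOP}
\textsc{E.-M. El Arar, D.~Sohier, P.~de Oliveira Castro, and E.~Petit},
\emph{Stochastic rounding variance and probabilistic bounds: A new approach},
arXiv:2207.10321, 2022.

\bibitem{GG}
\textsc{C.~M. Goldie and R.~Gr\"ubel}, \emph{Perpetuities with thin tails},
Adv. in Appl. Probab., 28 (1996), pp.~463--480.

\bibitem{Hallman}
\textsc{E.~Hallman}, \emph{A refined probabilistic error bound for sums},
arXiv:2104.06531, 2021.

\bibitem{HI21}
\textsc{E.~Hallman and I.~C.~F. Ipsen}, \emph{Deterministic and probabilistic
error bounds for floating point summation algorithms}, arXiv:2107.01604, 2021.

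\bibitem{HI22}
\textsc{E.~Hallman and I.~C.~F. Ipsen}, \emph{Precision-aware deterministic and
probabilistic error bounds for floating point summation}, arXiv:2203.15928,
2022.

\bibitem{Higham}
\textsc{N.~J. Higham}, \emph{Accuracy and Stability of Numerical Algorithms},
2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HM}
\textsc{N.~J. Higham and T.~Mary}, \emph{Sharper probabilistic backward error
analysis for basic linear algebra kernels with random data}, SIAM J. Sci.
Comput., 42 (2020), pp.~A3427--A3446.

\bibitem{HW}
\textsc{P.~Hitczenko and J.~Weso{\l}owski}, \emph{Perpetuities with thin tails
revisited}, arXiv:0912.1694, 2009.

\bibitem{Hoeffding}
\textsc{W.~Hoeffding}, \emph{Probability inequalities for sums of bounded random
variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{IZ}
\textsc{I.~C.~F. Ipsen and H.~Zhou}, \emph{Probabilistic error analysis for
inner products}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~1726--1741.

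\bibitem{Rhyne}
\textsc{J.~Rhyne}, \emph{Probabilistic error analysis for sequential summation
of real floating point numbers}, arXiv:2101.11738, 2021.

\bibitem{Sao}
\textsc{P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal},
\emph{A second-moment theory for floating-point reduction trees},
arXiv:2607.18758, 2026.

\end{thebibliography}
\end{document}
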